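# Finding the $M$ Most Probable Assignments and Shortest Simple Paths by Sharing Max-Marginal Calculations

Claude

*Autonomous unpublished manuscript*

## Abstract

The $M$ most probable configurations of a graphical model can be found with $2M$ calculations of its max-marginals. For the $N\times N$ assignment model each calculation is an all-pairs shortest path problem, which gives the classical $O(MN^3)$ bound for ranking assignments. The same bound is classical for the $M$ shortest simple paths in a dense directed graph. In this work we show that the calculations need not be paid for separately.

For integer costs, we find the $M$ best assignments exactly in expected time $\tilde O(N^3M^{1/3}+MN^{5/2})$. For nonnegative integer weights, we find the $M$ shortest simple paths or cycles deterministically in time $\tilde O(N^3M^{1/3}+MN^{7/3})$. When $M\le N$, all three problems take deterministic time $\tilde O(N^3M^{1/3})$. The hidden factors are polylogarithmic in $N$, $M$ and the largest cost.

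## 1 Introduction

The standard methods for finding the $M$ most probable configurations (MPCs) reduce the task to repeated inference. The partitioning schemes of Murty, Lawler and Nilsson solve $O(MN)$ constrained problems [14, 11, 15]. The Best Max-Marginal First (BMMF) algorithm of Yanover and Weiss [22] needs only $2M$ calculations of the max-marginals (MMs). Since exact MMs are expensive in loopy graphs, they substitute the beliefs of loopy belief propagation (BP) and lose the guarantee of correctness. Successive calculations, however, concern very similar models. Can we keep the guarantee and share the work between them?

An important test case is data association, where $N$ targets must be matched to $N$ measurements and a tracker keeps the $M$ best hypotheses [12]. All pairs of variables interact, so a junction tree is of no use. Nevertheless, max-product BP finds the first MPC when it is unique [2], and the exact MMs follow from one all-pairs shortest path (APSP) calculation. BMMF therefore takes time $O(MN^3)$, the bound obtained by Chegireddy and Hamacher in 1987 [4]. For ranking simple paths in a directed graph, the bound $O(MN^3)$ goes back to Yen and Lawler [23, 11].

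We improve both bounds by polynomial factors. Throughout, $\tilde O$ hides a fixed power of $\log(NMW)$, where $W$ bounds the costs. Ties are broken arbitrarily, and if there are fewer than $M$ solutions then all are listed.

**Theorem 1.** *Let each cost of an $N\times N$ assignment problem be $+\infty$ or an integer of absolute value at most $W$.*

*(a) A randomized algorithm, whose output is always correct, lists the $M$ MPCs in order in expected time $\tilde O(N^3M^{1/3}+MN^{5/2})$.*

*(b) If $M\le N^{4/3}$, a deterministic algorithm does so in time $\tilde O(N^3M^{1/3}+MN^{7/3})$.*

**Theorem 2.** *In a simple directed graph with $N$ vertices and integer weights in $[0,W]$, the $M$ shortest simple paths between two given vertices, and likewise the $M$ shortest simple cycles, can be listed in order in deterministic time $\tilde O(N^3M^{1/3}+MN^{7/3})$.*

To our knowledge, the best earlier worst-case bounds for general weights charge the equivalent of one APSP calculation to every solution [4, 8, 1]; see [7] for a survey. For $M=2$ this is hard to avoid, since the second shortest simple path is subcubically equivalent to APSP [20]. A faster APSP routine lowers those bounds in proportion. But to match ours for $M\ge N$, it would have to run in time about $N^{5/2}$ for assignments and $N^{7/3}$ for paths. Faster path algorithms are known for undirected graphs [10], unweighted graphs [18], small weights [19] and approximate ranking [3].

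We first reduce configurations to sets of disjoint cycles. We then show that a partial path need not be locked in full. It suffices to lock the vertices at which good solutions part from it, and this set changes by only $O(1)$ vertices per solution on average. We give two ways of maintaining the necessary MMs under such changes. Finally, we assemble cycles into configurations with the help of a random sample of the variables.

## 2 Exact MPCs algorithms

A configuration is a permutation $x$ of $V=\{1,\dots,N\}$, with
$$\Pr(x)\propto\exp\Big(-\sum_u c(u,x(u))\Big).$$
In time $O(N^3)$ the Hungarian method finds the first MPC $m_1$ and optimal integer dual variables, or reports that no configuration has finite cost. Rename the values so that $m_1$ is the identity, and subtract the dual variables from the costs. The reduced costs satisfy $w(u,v)\ge0$ and $w(u,u)=0$, and the finite ones are polynomially bounded in $N$ and $W$.

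Let $G$ be the directed graph with an arc of weight $w(u,v)$ for each $u\ne v$ of finite cost. In formulas below, missing arcs and loops have weight $\infty$. All cycles are simple, and a *packing* is a possibly empty set of vertex-disjoint cycles. Decomposing a permutation into cycles gives a bijection between configurations and packings. The weight of the packing is the cost of the configuration minus that of $m_1$. We therefore seek the $M$ lightest packings.

### 2.1 The partitioning algorithms

For $u\ne v$, the lightest packing with $x(u)=v$ consists of the arc $(u,v)$ and a shortest path back to $u$. This is why a table of MMs costs one APSP calculation.

Murty's algorithm instead runs Dijkstra's algorithm up to $N$ times per configuration [14, 12]. It is cheaper if we only want the values of a few variables. For $R\subseteq V$, define the *pattern* of a packing, or of a single cycle, as the restriction of its permutation to $R$.

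*Pattern lemma:* In an induced subgraph of $G$, the distinct patterns of the packings of weight at most $L\ge0$ can be listed in time $O((|R|+1)N^2)$ per pattern.

*Proof:* Write $R=\{r_1,r_2,\dots\}$. We keep a collection of cells, each defined by constraints on the variables in $R$, together with an optimal assignment and dual variables. The first cell is unconstrained. Its optimum is the identity, with zero duals.

To process a cell with optimum $x$, report the pattern of $x$. Split the configurations of the cell that have other patterns into at most $|R|$ cells, the $i$th of which agrees with $x$ on $r_1,\dots,r_{i-1}$ and differs on $r_i$. Each new cell arises by fixing some entries of $x$ and forbidding one. Its optimum and duals are therefore obtained from one shortest augmenting path, in time $O(N^2)$. Discard the cells that are empty or whose optimum exceeds $L$. Every required pattern is reported exactly once. □

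### 2.2 A novel algorithm: Next Fork First

We begin with single paths and cycles. Fix a threshold $L$, and call a solution *cheap* if its weight is at most $L$.

A *closed* vertex may be an endpoint of a walk, but not an interior vertex. For a set $Z$ of closed vertices, let $d_Z(a,b)$ be the least weight of a walk from $a$ to $b$ with no interior vertex in $Z$. In particular $d_Z(a,a)=0$.

Let $s,t\in Z_0$, possibly with $s=t$. A *route* is a walk from $s$ to $t$, with at least one arc, whose interior vertices are distinct and outside $Z_0$. Thus routes are simple paths if $s\ne t$, and cycles if $s=t$. A *prefix* is an initial part of a cheap route. It is a *fork* if cheap routes continue it by at least two different arcs. Let $Z(\pi)$ consist of $Z_0$ and the last vertices of those forks that are proper initial parts of $\pi$.

Consider, for example, a path $s,a,b,c,t$ of weight zero, with additional arcs $(a,t)$, $(c,a)$ and $(c,b)$ of weight one, and let $L=2$. After the prefix $s,a,b,c$, the continuation $c,a,t$ fits the budget but is illegal. It passes through $a$, where the cheap route $s,a,t$ parts from the prefix. Closing $a$ rules it out, and there is no need to close $b$. The next lemma shows that this is always the situation.

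*Fork lemma:* Let $\pi$ be a prefix that ends at $u$ and is not a complete route. Let $Q$ lead from $u$ to $t$ by at least one arc, with distinct interior vertices outside $Z(\pi)\cup\{u\}$. If $w(\pi)+w(Q)\le L$, then $\pi Q$ is a cheap route.

*Proof:* Otherwise some interior vertex of $Q$ lies on $\pi$. Let $g$ be the last such vertex along $Q$. Follow $\pi$ from $s$ to $g$, and then $Q$ from $g$ to $t$. This is a route, and it is cheap because weights are nonnegative. From $g$ it moves to $t$ or to a vertex off $\pi$, whereas $\pi$ moves to one of its own vertices other than $t$. So the part of $\pi$ ending at $g$ is a fork. Since $g\ne u$, we get $g\in Z(\pi)$, a contradiction. □

Our algorithm locates forks by asking *queries*. A query specifies a closed set $Z$ and asks for one of the following two vectors, indexed by $u\in V$:
$$\mathsf{CYC}(u)=\min\{w(u,a)+d_{Z\cup\{u\}}(a,u):\ a\notin Z\},\tag{1}$$
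$$\mathsf{DEV}(u)=\min\{w(u,a)+d_{Z\cup\{u\}}(a,t):\ a\ne v(u),\ \ a\notin Z\text{ or }a=t\}.\tag{2}$$
In (2) the query also supplies a target $t\in Z$ and a forbidden successor $v(u)$ for each $u$. These vectors play the role of the MMs. The first gives the best cycle through $u$, and the second gives the best way to finish from $u$ without stepping to $v(u)$. A single entry of either vector costs one run of Dijkstra's algorithm, that is, $O(N^2)$ time.**The Next Fork First (NFF) algorithm** builds a tree of states of two kinds.

- *Route state $(\pi,Z)$.*
  1. If $\pi$ is a complete route, output it and leave the state.
  2. Close all of $\pi$ as well as $Z$, and compute a shortest completion $P$ by Dijkstra's algorithm.
  3. The *candidates* are the tails $u$ of the arcs of $P$, in order. Let $v(u)$ be the successor of $u$ on $P$, and let $\pi_u$ be the part of $\pi P$ up to that tail. Candidate $u$ *passes* if $w(\pi_u)+\mathsf{DEV}(u)\le L$, where $\mathsf{DEV}$ is computed with closed set $Z$.
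  4. If no candidate passes, output $\pi P$.
  5. Otherwise let $u$ be the first candidate that passes. Close all of $\pi_u$ as well as $Z$, and run Dijkstra's algorithm backward from $t$ to find all prefixes $\pi'$ that extend $\pi_u$ by one arc. Create a child $(\pi',Z\cup\{u\})$ for each.

- *Root state $(r,Z)$.*
  1. The candidates are the vertices $u>r$ outside $Z$, in increasing order. Candidate $u$ passes if $\mathsf{CYC}(u)\le L$.
  2. If some candidate passes, let $s$ be the first. Create two children: the root state $(s,Z\cup\{s\})$, and a route state with the trivial prefix $s$, target $t=s$, and closed set $Z_0=Z\cup\{s\}$.

To list the cheap paths from $s$ to $t\neq s$, check that one exists and start from the route state $(s,\{s,t\})$. To list the cheap cycles that avoid a set $B$, start from the root state $(0,B)$.

Backtracking over prefixes is a classical technique [16, 17]. The new feature is that the queries leave most of the prefix open.

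*Claim 1:* Suppose there are $K$ cheap solutions. NFF outputs each exactly once and creates at most $2K+1$ states. A state costs $O(N^2)$ time and at most one query. The closed sets of a state and its child differ in at most one vertex. For any $M$, NFF can be stopped after processing at most $2M+1$ states, and it then produces $\min(M,K)$ distinct cheap solutions in $O(MN^2)$ further time.

*Proof:* We show by induction that $Z=Z(\pi)$ in every route state. Suppose no candidate before $u$ ends a fork, so that $Z(\pi_u)=Z$. If $\pi_u$ is a fork, some cheap route continues it by an arc other than $(u,v(u))$, and so $u$ passes. Conversely, if $u$ passes, the fork lemma supplies such a route. Hence the first passing candidate ends the next fork, and the children have the correct closed sets. If no candidate passes, $\pi P$ is the only cheap route that extends $\pi$.

For cycles, call a vertex a *root* if it is the least vertex of a cheap cycle avoiding $B$. Inductively, the set $Z$ in a root state $(r,Z)$ consists of $B$ and the roots up to $r$. Every root beyond $r$ passes. If $u$ passes, the least vertex of the witnessing cycle is a root in $(r,u]$. So the first passing candidate is the next root $s$. The cheap routes of its route state are exactly the cheap cycles that avoid $B$ and have least vertex $s$.

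A route state either outputs a solution or has at least two children. There is one root state per root, and one more. This gives the bound $2K+1$. The cost of a state and the change in the closed set are clear from the description.

Finally, stop when $M$ route states are leaves of the tree built so far. Their shortest completions are distinct cheap solutions. Apart from the last root state, every processed state either outputs a solution or increases the number of these leaves. Each of these events occurs at most $M$ times. □

A depth-first traversal of the state tree thus opens or closes only $O(M)$ vertices in total, however long the routes are.

## 3 Fast MPCs algorithms using shared calculations

An ordinary APSP table does not directly give (2), because a shortest path from $a$ may return through $u$. We give two implementations of the queries. The first handles queries as they arrive. The second is faster, but needs the closed sets in advance.

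### 3.1 Answering queries one at a time

We use the following theorem of Demetrescu and Italiano [5]. Start with a directed graph on $n$ vertices and no arcs. An update replaces the arcs at one vertex by arbitrary arcs of nonnegative weight. A deterministic data structure performs any $q$ updates in total time $O((n+q)n^2\log^3n)$, and between updates it returns any distance in constant time.

We run several copies of this structure, each with different vertices closed. Families of subgraphs are used in a related way for static replacement paths in [21].

*Claim 2:* Let $1\le h\le N$. Suppose $q$ queries arrive one at a time, with closed sets satisfying $\sum_i|Z_i\triangle Z_{i+1}|\le D$. They can be answered in total time
$$\tilde O\big(hN^3+DhN^2+q(N^3/h^2+N^2)\big).$$

*Proof:* Split $V$ into groups $V_1,\dots,V_h$ of size at most $k=\lceil N/h\rceil$. For each $j$ we maintain distances in a graph $G_j$ on $O(N\log N)$ vertices, defined as follows.

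- It contains $V$, with those arcs of $G$ whose tails are outside $Z\cup V_j$.
- For each vertex $u$, bit position $i$ and bit $\beta$, it contains a source $(u,i,\beta)$. This source has an arc of weight $w(u,a)$ to every $a$ whose $i$th bit is $\beta$.

Building the $h$ structures takes time $\tilde O(hN^3)$. Opening or closing a vertex takes at most one update in each.

Let $E(u,b)$ be the least weight of a nonempty walk from $u$ to $b$ with no interior vertex in $Z\cup V_j$. This is the least distance in $G_j$ from a source of $u$ to $b$. Let $E'(u,b)$ be the same quantity with the first arc $(u,v(u))$ forbidden. This is the least distance from those sources $(u,i,\beta)$ for which $\beta$ differs from the $i$th bit of $v(u)$. Both are available in time $O(\log N)$.

Now take $u\in V_j$, and cut a walk counted in (2) at its interior vertices in $V_j$. We obtain a walk from $u$ to $t$ with interior vertices in $V_j\setminus(Z\cup\{u\})$, whose first arc is weighted by $E'$ and whose other arcs are weighted by $E$. Conversely, every such walk expands to one counted in (2).

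So $\mathsf{DEV}(u)$ is a distance in a graph on at most $k+2$ vertices, and it can be found in time $\tilde O(k^2)$. The same holds for $\mathsf{CYC}(u)$, with target $u$ and with $E$ in place of $E'$. Summing over $u$ gives $\tilde O(N^3/h^2)$ per query. □

*Proof of Theorem 2:* Run NFF depth first, stopping as in claim 1. This makes $q=O(M)$ queries with $D=O(M)$. Take $h=\lceil\min(M,N)^{1/3}\rceil$ in claim 2. For any threshold $L$, we obtain $M$ cheap solutions, or all of them if there are fewer, in time
$$\tilde O(N^3M^{1/3}+MN^{7/3}).\tag{3}$$

If $L=NW$ gives fewer than $M$ solutions, sort them and stop. Otherwise use binary search to find the least integer $L$ that gives $M$. Take all solutions of weight at most $L-1$, complete the list with solutions of weight $L$ from the run with threshold $L$, and sort. □

### 3.2 Answering queries in batches

The next claim combines recursive elimination of vertices with the standard offline technique of dividing time into halves (cf. [6]).

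*Claim 3:* If the $q$ queries of claim 2 are given in advance, they can be answered in time
$$O\big((N+q+D\log(2q))\,N^2\log N\big).$$

*Proof:* Halve $V$ recursively down to singletons. For each set $S$ in the resulting binary tree, keep the table
$$T_S(a,b)=d_{Z\cup S}(a,b),\qquad a\in V,\ b\in S.$$
Each level of the tree has at most $N^2$ entries.

A *sweep* toward a vertex $g$ computes $\alpha_S(a)=d_{Z\cup S}(a,g)$ for all $S$ and all $a\in V$. At the top, $\alpha_V$ is read from the arcs into $g$, with $\alpha_V(g)=0$. Now let $S$ have parent $S'$, and put $A=S'\setminus(S\cup Z)$. Cutting a walk at its first interior vertex in $A$ gives
$$\alpha_S(a)=\min\Big\{\alpha_{S'}(a),\ \min_{b\in A}\big[T_{S'}(a,b)+\alpha_S(b)\big]\Big\}.\tag{4}$$
The values of $\alpha_S$ on $A$ are distances to a sink in the graph on $A$ with arc weights $T_{S'}$ and sink-arc weights $\alpha_{S'}$. Dijkstra's algorithm finds them in time $O(|A|^2)$, and (4) then gives the other values in time $O(N|S'|)$. A sweep therefore costs $O(N^2\log N)$.

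A sweep toward $t$ answers (2), because $\alpha_{\{u\}}(a)=d_{Z\cup\{u\}}(a,t)$. The tables $T_{\{u\}}$ answer (1) directly.

A sweep also lets us open a vertex $g\in Z$. Sweep toward $g$, and for every $S$ not containing $g$ set
$$T_S(a,b)\leftarrow\min\{T_S(a,b),\ \alpha_S(a)+T_S(g,b)\}.$$
This is correct because a shortest walk need not visit $g$ twice. The tables with $g\in S$ do not change.

It remains to avoid closing vertices. For an interval $I$ of query indices, let $Z_I=\bigcup_{i\in I}Z_i$. Begin with $Z=V$, where the tables are read from the arcs. Open at most $N$ vertices to reach the set for the whole sequence. Recursively, for each half $J$ of an interval $I$, copy the tables and open $Z_I\setminus Z_J$.

Every vertex opened in this step changes its membership somewhere inside $I$. Thus each level of the recursion opens at most $2D$ vertices. There are $O(q)$ copies, and a singleton interval has exactly the closed set of its query. □

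NFF does not know its queries in advance, since each depends on the forks found before it. However, a nearby fork can be found directly, and a route has room for only a few distant ones.

*Claim 4:* Let $B_1,\dots,B_p$ be vertex sets, any two of which differ in at most $\eta$ vertices, and let $L_1,\dots,L_p$ be thresholds. We can list, for every $i$, all cycles that avoid $B_i$ and have weight at most $L_i$. If the lists have total length $K$ and $p+K=O(M)$, the time is
$$\tilde O\big(N^{7/2}+(p+K)(\sqrt N+\eta)N^2\big).$$

*Proof:* Run the $p$ instances of NFF together. By claim 1 they have $T\le 2K+p$ states in all. Put $\ell=\lceil\sqrt N\rceil$ and proceed in rounds.

In a round, test the first $\ell$ candidates of each available state directly, by Dijkstra's algorithm. If this settles the state, its children are processed in the same round. Otherwise *defer* the state. When only deferred states remain, answer their queries together by claim 3. Their children start the next round. The direct tests cost $O(T\ell N^2)$ altogether.

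Define the *progress* of a root state $(r,Z)$ as $r$, and that of a route state as $N$ plus the number of arcs in its prefix. Progress lies in $[0,2N]$ and never decreases from parent to child. From a deferred state to a child it increases by more than $\ell$. Hence there are $O(\sqrt N)$ rounds.

Suppose a round has $q$ deferred states. Order them by instance, and depth first within each instance. A tour through them in this order uses each edge of the state trees at most twice and changes instance at most $q$ times. So claim 3 applies with $D\le2T+\eta q$.

A state is deferred at most once, so the values of $q$ sum to at most $T$. Summing the bound of claim 3 over the rounds proves the claim. □

### 3.3 From cycles to configurations

For moderate $M$ we can combine cycles directly.

*Proof of Theorem 1(b):* List the $M$ lightest cycles by Theorem 2. We may ignore packings that use another cycle, since each is at least as heavy as all $M$ listed cycles.

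Run a best-first search from the empty packing. When a packing is removed from the priority queue, insert its extensions by each disjoint cycle that follows all of its cycles in the list. Weights are nonnegative, so packings are removed in order. The first $M$ removals cost $\tilde O(M^2N)$, which is $\tilde O(MN^{7/3})$ for $M\le N^{4/3}$. □

For large $M$ we cannot test all pairs of cycles. Nor does the fork lemma apply, since two cycles that meet in one vertex exclude each other without creating a new cheap solution. We therefore group the cycles by their patterns on a random set $R$. A small group can be searched directly. The members of a large group resemble each other, so they can share their calculations through claim 4.

Fix $L\geq 0$, and order the cycles of each packing by their least vertices. The cheap packings form a tree, in which the parent of a packing is obtained by deleting its last cycle.

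For a cheap packing $F$, let $G_F$ be obtained from $G$ by deleting the vertices of $F$ and all vertices below the least vertex of its last cycle. Set $G_\emptyset=G$. Let $\mathsf{LIST}_F$ consist of the cycles of $G_F$ with weight at most $L-w(F)$. The children of $F$ are the packings $F+C$ with $C\in\mathsf{LIST}_F$.

Call $C,C'\in\mathsf{LIST}_F$ *partners* if they are disjoint and $w(F)+w(C)+w(C')\le L$. Then $\mathsf{LIST}_{F+C}$ consists of the partners of $C$ whose least vertex is larger than that of $C$.

**The algorithm for listing all cheap packings:**

- *Initialization.* Compute $\mathsf{LIST}_\emptyset$ as in (3). If it has at least $M$ members, report that there are more than $M$ cheap packings. Otherwise visit $\emptyset$.
- *To visit $F$:*
  1. Output $F$, and sort $\mathsf{LIST}_F$ into classes by pattern. A class is *large* if it has at least $N$ members, and *small* otherwise.
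  2. For each large class, find all partners of its members by the algorithm of claim 4. The instance for $C$ has threshold $L-w(F)-w(C)$, and it avoids the vertices of $C$ and the vertices outside $G_F$.
  3. For each $C\in\mathsf{LIST}_F$, apply the pattern lemma to $G_{F+C}$ with threshold $L-w(F)-w(C)$. Whenever a reported pattern is that of a small class, test every member of the class for being a partner of $C$.
  4. Form the lists $\mathsf{LIST}_{F+C}$ from the pairs found, and visit the children.

*Claim 5:* For every $R$ and $L$, the result of this algorithm is correct. Put $\eta=\sqrt N\ln(8M^2)$, and suppose that:

(i) there are at most $M$ cheap packings;

(ii) $|R|\le8\sqrt N$;

(iii) the vertex sets of any two cheap cycles with the same pattern differ in at most $\eta$ vertices.

Then the running time is $\tilde O(N^3M^{1/3}+MN^{5/2})$.

*Proof:* The report in the initialization is correct because the empty packing is also cheap. For the rest, we must show that every pair of partners $C,C'$ is found. Let $C$ have the smaller least vertex. If the class of $C'$ is large, step 2 finds $C$ as a partner of $C'$. Otherwise, note that $C'$ alone is a packing of $G_{F+C}$ within the threshold. Step 3 reports its pattern and tests it.

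We now bound the time. The initialization costs (3). The members of all the lists correspond to distinct nonempty cheap packings, so there are fewer than $M$ of them in total. The unordered pairs of partners at $F$ correspond to the grandchildren of $F$, so there are also fewer than $M$ pairs in total.

Step 2 lists each pair at most twice. By (iii), claim 4 applies to each large class with the stated $\eta$. Its term $N^{7/2}$ is shared by at least $N$ members. Thus all executions of step 2 cost $\tilde O(MN^{5/2})$.

In step 3, the number of patterns reported for $F+C$ is at most the number of descendants of $F+C$, including itself. A cheap packing with $j$ cycles has $2^j$ cheap subsets, so the tree has depth at most $\log_2M$. Hence at most $M(1+\log_2M)$ patterns are reported altogether. By (ii) each costs $O(N^{5/2})$ to find, and testing a small class costs $O(N^2)$. Sorting and forming the lists costs $\tilde O(MN)$. □

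*Proof of Theorem 1(a):* We first separate ties, using the isolation argument of [13]. Let $J=4N^2(M+1)^2$. Replace each arc weight $w(e)$ by $(NJ+1)w(e)+\xi_e$, where the $\xi_e$ are independent and uniform in $\{1,\dots,J\}$. A packing has at most $N$ arcs, so strict inequalities between packing weights are preserved.

Suppose the $M$th and $(M+1)$st lightest packings now tie. Some arc $e$ belongs to exactly one of them. For a given $e$, fix all the other random values. Let $a_1\le a_2\le\cdots$ be the weights of the packings that contain $e$, omitting $\xi_e$, and let $b_1\le b_2\le\cdots$ be the weights of the other packings. The tie requires $\xi_e=b_j-a_i$ for some $i,j\le M+1$. A union bound over $e,i,j$ shows that it has probability at most $1/4$.

Next, put each vertex in $R$ independently with probability $N^{-1/2}$. Condition (ii) fails with probability at most $1/8$, by Markov's inequality. If two cycles have the same pattern, then $R$ misses the symmetric difference of their vertex sets. When this difference has more than $\eta$ vertices, the probability of missing it is at most $e^{-\eta/\sqrt N}=1/(8M^2)$. Apply this to all pairs of cycles among the $M$ lightest packings. Except with probability $1/16$, condition (iii) holds for every $L$ satisfying (i).

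With probability at least $1/2$, none of these three failures occurs. Say that $L$ is *accepted* if the algorithm finishes within the time bound of claim 5 and lists at most $M$ packings. In the absence of failures, $L$ is accepted exactly when (i) holds. In particular, $L=0$ is accepted.

Use binary search to find the largest accepted integer $L\le N\max_e w(e)$. Without failures, either exactly $M$ packings are cheap, or $L$ is the upper end of the range and all packings are cheap. If we observe either outcome, the sorted list is correct whatever the random choices were, and we output it. Otherwise we start again.

An attempt uses $O(\log(NMW))$ thresholds, and the expected number of attempts is at most two. □

## 4 Discussion

BMMF reduces the $M$ MPCs to $2M$ tables of max-marginals. We have shown that, for assignments and simple paths, the work behind such tables can be shared with no loss of exactness. For example, with polynomially bounded integer costs, the $N$ best assignments take time $\tilde O(N^{10/3})$, where the classical algorithms take $O(N^4)$.

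The gain is for dense problems. With $O(N)$ finite costs, the classical algorithms already need only $\tilde O(N^2)$ time per solution. Our hidden logarithmic factors are substantial, and we have not implemented the algorithms. The results also do not bound the error of loopy BP, a question raised in [22].

We do not know whether the exponents are optimal. If the closed sets of NFF were known in advance, claim 3 would give time $\tilde O(N^3+MN^2)$ for paths and cycles. The remaining loss for those problems therefore comes entirely from discovering the forks one after another. For assignments there is the further cost of finding disjoint pairs of long cycles.

The fork lemma rests on a simple exchange: an illegal completion can be shortened to another good solution. It would be interesting to find similar exchanges in other loopy models with tractable inference, such as attractive binary models and planar spin glasses.
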